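# Width Complexity of Recombining Scenario Trees under Markovian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many nodes a recombining scenario tree needs. For a multistage stochastic program with horizon $T$ driven by a $p$-dimensional Markov process, sample average approximation uses exponentially many nodes in $T$, while the recombining tree of Park and Hanasusanto uses exponentially many in $p$. We show for two classes of processes with known law that both exponentials can be removed at once, and that polynomial size is nevertheless impossible. For contractive autoregressions with Gaussian noise, we construct a tree with $(T/\epsilon)^{O(1+\log p)}$ nodes per stage that yields an $\epsilon$-optimal first-stage decision. For the isotropic linear autoregression, we determine the optimal exponent up to a constant factor, among all randomized trees generated independently of the costs and constraints. Under a Doeblin condition, we determine the worst-case exponent with its sharp constant. The lower bounds hold already for linear programs with three variables per stage.

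## 1 Introduction

Our object of study is the multistage stochastic programming (MSP) problem of minimizing, over $x_1\in\mathcal X_1(x_0,\xi_1)$, the nested objective

$$
c(x_1)=c_1(x_1,\xi_1)+\mathbb E\Big[\min_{x_2\in\mathcal X_2(x_1,\tilde\xi_2)}c_2(x_2,\tilde\xi_2)+\cdots+\mathbb E\Big[\min_{x_T\in\mathcal X_T(x_{T-1},\tilde\xi_T)}c_T(x_T,\tilde\xi_T)\,\Big|\,\tilde\xi_{T-1}\Big]\cdots\Big|\,\xi_1\Big]. \tag{1}
$$

Here $T\ge2$, the decisions $x_t$ lie in $\mathbb R^d$, and $(\xi_1,\tilde\xi_2,\dots,\tilde\xi_T)$ is a time-homogeneous Markov process on $\Xi\subseteq\mathbb R^p$ with a deterministic initial state.

To solve (1), one usually replaces the process by a finite scenario tree. Sample average approximation (SAA) gives each node its own conditional samples, so its size is exponential in $T$ (Shapiro [18], Shapiro and Nemirovski [19]). Reaiche [16] shows that this is unavoidable for SAA. The optimized quantization and sampling trees of Pflug and Pichler [15] are also exponential in $T$.

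Recombination lets different nodes share their children. Park and Hanasusanto [14] build a Markov Recombining Scenario Tree (MRST) from two observed trajectories and obtain a bound of $\widetilde O(T^{p+3}\epsilon^{-p-2})$ nodes per stage. The dimension has now replaced the horizon in the exponent. The same happens for quantization lattices (Bally and Pagès [2]). The random grids of Rust [17] and the stochastic mesh of Broadie and Glasserman [7] rely on likelihood ratios, which typically grow exponentially with $p$ (see Bray [6]). For Gaussian transitions, the mesh bound of Belomestny, Schoenmakers and Zorina [4] is a polynomial in $T$ whose degree is linear in $p$.

Park and Hanasusanto attribute their dependence on $p$ to the need to estimate the transition law. In MRST, however, every observation is also a node, so the cost of learning the process cannot be separated from the cost of representing it. This leads to our question:

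> *If the law of the process is known, how narrow can an accurate recombining tree be? Can its width be polynomial in $T$, $p$ and $1/\epsilon$ simultaneously?*

We consider trees that are generated from the process without reference to the costs and constraints, as in SAA, quantization and MRST. Our contributions are the following.

1. We introduce the *short-memory scenario tree*. For any contractive, possibly nonlinear, autoregression with Gaussian noise, it needs only $(T/\epsilon)^{O(1+\log p)}$ nodes per stage. It never needs more than $(T/\epsilon)^{O(\log(T/\epsilon))}$, however large $p$ is.
2. We prove a matching lower bound for the isotropic linear autoregression, a special case of the noise model in the experiments of [14]. For example, when $p=T$ and $\epsilon$ is a small constant, the optimal width is $T^{\Theta(\log T)}$. We know of no earlier superpolynomial lower bound for this process that covers all randomized generators.
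3. The density lower bound assumed in [14] implies a Doeblin condition with some rate $\rho<1$. Under this condition, we show that the worst-case optimal width for long horizons is $\exp\big((1+o(1))\log^2(T/\epsilon)/\log(1/\rho)\big)$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The transition kernel is $P$, and $Pg(\xi)=\mathbb E_\xi[g(\tilde\xi_{t+1})]$ is the conditional expectation given $\tilde\xi_t=\xi$. For a signed measure $\nu$, we write $\nu g=\int g\,d\nu$. Throughout, $\rho\in(0,1)$ and

$$\ell=\log(T/\epsilon),\qquad \lambda=\log(1/\rho).$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$, $d$ and the Lipschitz constant $L$ introduced below. The notation $\widetilde O(\cdot)$ also hides logarithmic factors.

## 2 Problem Statement

The value functions of (1) are given by $Q_{T+1}=0$ and

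$$
Q_t(x,\xi)=\min_{y\in\mathcal X_t(x,\xi)}\ c_t(y,\xi)+\mathbb E_\xi\big[Q_{t+1}(y,\tilde\xi_{t+1})\big]. \tag{2}
$$

**Definition 1.** A *recombining scenario tree* consists of disjoint finite node sets $V_1,\dots,V_T$, a label $\gamma(v)\in\Xi$ for each node, and a probability vector $\widehat P(v,\cdot)$ on $V_{t+1}$ for each $v\in V_t$ with $t<T$. The set $V_1$ consists of a root labeled $\xi_1$. The *width* of the tree is $\max_t|V_t|$.

Different nodes may carry the same label, so ordinary scenario trees are included. We write $\widehat{\mathbb P}$ and $\widehat{\mathbb E}$ for probability and expectation over the random path $\tilde v_1,\dots,\tilde v_T$ through a given tree. The *tree problem* is defined by $\widehat Q_T(x,v)=Q_T(x,\gamma(v))$ and

$$
\widehat Q_t(x,v)=\min_{y\in\mathcal X_t(x,\gamma(v))}\ c_t(y,\gamma(v))+\sum_{w\in V_{t+1}}\widehat P(v,w)\,\widehat Q_{t+1}(y,w). \tag{3}
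$$

Its first-stage objective is denoted by $\widehat c$. As usual, we assume that the minima are attained.

We treat two classes of processes.

- **(G)** $\Xi=\mathbb R^p$ and $\tilde\xi_{t+1}=F(\tilde\xi_t)+\tilde\zeta_{t+1}$, where $F$ is $\rho$-Lipschitz and the $\tilde\zeta_t$ are i.i.d. $\mathcal N(0,I_p)$.
- **(D)** There is a probability measure $\mu$ such that $P(\xi,\cdot)\ge(1-\rho)\mu$ for all $\xi\in\Xi$.

A nonsingular noise covariance reduces to (G) by whitening, provided that the drift contracts in the new coordinates. A transition density bounded below by $\underline f$ on $\Xi$, as in [14], gives (D) whenever $1-\rho\le\underline f\operatorname{vol}(\Xi)$.

### 2.1 Short-Memory Scenario Tree

Assume (G), and fix a branching number $B\ge2$ and a memory length $k\ge1$. Draw independent vectors $\zeta_t^i\sim\mathcal N(0,I_p)$ for $2\le t\le T$ and $i\in[B]$. Label the words over $[B]$ by

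$$
\gamma(\emptyset)=\xi_1,\qquad \gamma(i_2,\dots,i_t)=F\big(\gamma(i_2,\dots,i_{t-1})\big)+\zeta_t^{i_t}.
$$

Keeping every word would give an SAA tree with common random numbers. We keep only those that follow the reference path $(1,1,\dots)$ until their last $k$ steps:

$$
V_t=\{(i_2,\dots,i_t):\ i_s=1\text{ for all }s\le t-k\}.
$$

The width is therefore at most $B^k$.

For $v\in V_t$, let $v^\circ$ be $v$ with the letter $i_{t-k+1}$ reset to $1$. If $t\le k$, let $v^\circ=v$. The children of $v$ are the words $(v^\circ,i)\in V_{t+1}$ with $i\in[B]$. Their labels are centered at $F(\gamma(v^\circ))$, which misses the correct conditional mean by

$$\Delta(v)=F(\gamma(v))-F(\gamma(v^\circ)).$$

We use either *uniform weights* $\widehat P(v,(v^\circ,i))=1/B$, or *tilted weights*

$$
\widehat P\big(v,(v^\circ,i)\big)=\frac{\exp\langle\Delta(v),\zeta^i_{t+1}\rangle}{\sum_{i'\in[B]}\exp\langle\Delta(v),\zeta^{i'}_{t+1}\rangle}. \tag{4}
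$$

**Remark 1.** Recombination based on short-term memory goes back to Küchler and Vigerske [11], and likelihood-ratio weights are the device of [7, 17]. The gain comes from combining them. A mesh has to correct displacements of order $\sqrt p$, which takes exponentially many samples. The weights (4) only have to correct a displacement of order $\rho^k\sqrt p$, which is bounded once $k\approx(\log p)/(2\lambda)$.

### 2.2 Renewal Scenario Tree

Under (D), we use the classical splitting $P=(1-\rho)\mu+\rho P'$, where $P'$ is a Markov kernel (Nummelin [13]). Fix $B\ge2$ and put $B_s=\lceil B\rho^{2s}\rceil$. Every node has an *age*, and the root has age $0$.

Given $V_t$, we form $V_{t+1}$ from fresh independent samples. It contains $B$ *common* nodes of age $0$, with labels drawn from $\mu$. For each $v\in V_t$ of age $s$, it also contains $B_s$ *private* children of age $s+1$, with labels drawn from $P'(\gamma(v),\cdot)$. From $v$, the path moves to a uniformly chosen common node with probability $1-\rho$, and otherwise to a uniformly chosen private child of $v$.

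## 3 Width Complexity Analysis

Fix $d\ge3$ and $L\ge1$. We consider the MSP problems that satisfy the following assumptions.

- **(A1)** There are sets $\mathcal S_0=\{x_0\}$ and $\mathcal S_1,\dots,\mathcal S_T\subseteq[-1,1]^d$ such that $\emptyset\ne\mathcal X_t(x,\xi)\subseteq\mathcal S_t$ for all $x\in\mathcal S_{t-1}$ and $\xi\in\Xi$.
- **(A2)** For $2\le t\le T$, the function $Q_t$ maps $\mathcal S_{t-1}\times\Xi$ into $[0,1]$, is Borel in $\xi$, and is $L$-Lipschitz in $x$ for the maximum norm.

These are the boundedness and Lipschitz assumptions of [14], except that (A1) places all feasible sets in one box. We assume neither convexity nor continuity in $\xi$.

**Definition 2.** Fix $P$, $\xi_1$ and $T$. A random tree is *$\epsilon$-accurate* if, for each problem satisfying (A1)–(A2), with probability at least $1/2$ every optimal first-stage decision of the tree problem is $\epsilon$-optimal for (1). The *optimal width* $W^\star$ is the least $W$ for which some $\epsilon$-accurate random tree always has width at most $W$.

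The law of the tree may depend arbitrarily on $P,\xi_1,T,\epsilon,d$ and $L$. Its labels need not be samples of the process. We state the two main results first. In both, $0<\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\rho$.

**Theorem 1 (Optimal Width under Gaussian Noise).** *For every process satisfying (G), and for all $p\ge1$, $T\ge2$ and $\xi_1\in\mathbb R^p$,*

$$
\log W^\star=O\Big(\ell\cdot\min\big\{T,\ \ell,\ \log(2+p/\ell)\big\}\Big). \tag{5}
$$

*For $F(\xi)=\rho\xi$, the bound (5) holds with $\Theta$ in place of $O$. If moreover $\ell\to\infty$ with $\log\ell=o(\log p)$, $\log p=o(\ell)$ and $T-1\ge(\log p)/(2\lambda)$, then*

$$
(T/\epsilon)^{(1/4-o(1))(\log p)/\lambda}\ \le\ W^\star\ \le\ (T/\epsilon)^{(1+o(1))(\log p)/\lambda}. \tag{6}
$$

**Theorem 2 (Optimal Width under a Doeblin Condition).** *Let $W^\star_{\rm D}$ be the supremum of $W^\star$ over all dimensions, all processes satisfying (D), and all initial states. Then*

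$$
\log W^\star_{\rm D}=2\sum_{s=0}^{T-2}(\ell-\lambda s)_+\ +\ O\big(\min\{T,\ell\}\log\ell\big). \tag{7}
$$

*In particular, $\log W^\star_{\rm D}=\ell^2/\lambda+O(\ell\log\ell)$ when $T\ge\ell/\lambda$. The lower bound is attained by a process on a bounded set of dimension $O(\ell^2)$ that has a bounded, strictly positive transition density and is $1$-Lipschitz in total variation.*

### 3.1 Upper Bounds

For $v\in V_t$ with $t<T$, define the one-step error measure and the residual by

$$
\nu_v=\sum_w\widehat P(v,w)\,\delta_{\gamma(w)}-P(\gamma(v),\cdot),\qquad r(v)=\sup_{x\in\mathcal S_t}\big|\nu_vQ_{t+1}(x,\cdot)\big|\le1.
$$

Let $\mathrm{Err}$ be the supremum of $|\widehat c-c|$ over the feasible first-stage decisions. We begin with two standard estimates.

**Lemma 1.** *Every tree satisfies $\mathrm{Err}\le\sum_{t<T}\widehat{\mathbb E}\,r(\tilde v_t)$. A random tree is $\epsilon$-accurate if $\mathbb E\,\mathrm{Err}\le\epsilon/4$ for every problem satisfying (A1)–(A2).*

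*Proof.* For $v\in V_t$, let $E(v)=\sup_{x\in\mathcal S_{t-1}}|\widehat Q_t(x,v)-Q_t(x,\gamma(v))|$. This vanishes on $V_T$. For $t<T$, the objectives in (2) and (3) differ uniformly by at most $r(v)+\sum_w\widehat P(v,w)E(w)$, so this quantity also bounds $E(v)$. Backward induction gives the first claim. A minimizer of $\widehat c$ is $2\,\mathrm{Err}$-optimal for $c$, so Markov's inequality gives the second. ∎

Put $H=d\log(6LB)$. Divide $[-1,1]^d$ into at most $(3LB)^d$ cubes of side at most $1/(LB)$, and choose a point of $\mathcal S_t$ in each cube that meets it. This gives a net $\mathcal N_t$ with $\log(2|\mathcal N_t|)\le H$, and each $Q_{t+1}(x,\cdot)$ is uniformly within $1/B$ of $Q_{t+1}(x',\cdot)$ for some $x'\in\mathcal N_t$. We will use the maximal inequality $\mathbb E\max_{i\le n}|X_i|\le\sqrt{2\sigma^2\log(2n)}$ for centered sub-Gaussian variables with variance proxy $\sigma^2$ [5, Section 2.5].

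**Lemma 2.** *Let $B\ge1$ and let $Y_1,\dots,Y_B$ be i.i.d. in $\Xi$. Let $\omega_i=\omega(Y_i)>0$ satisfy $\mathbb E\omega_1=1$ and $\mathbb E\omega_1^2\le\kappa$. Then*

$$
\mathbb E\sup_{x\in\mathcal S_t}\left|\frac{\sum_i\omega_iQ_{t+1}(x,Y_i)}{\sum_i\omega_i}-\mathbb E\big[\omega_1Q_{t+1}(x,Y_1)\big]\right|\le6\sqrt{\kappa H/B}.
$$

*Proof.* Passing to the net costs at most $2/B$. Since $0\le Q_{t+1}\le1$, replacing the denominator by $B$ costs at most $|1-B^{-1}\sum_i\omega_i|$, whose mean is at most $\sqrt{\kappa/B}$. By symmetrization with random signs and the maximal inequality, the remaining term has mean at most

$$\frac2B\sqrt{2H}\ \mathbb E\Big(\sum_i\omega_i^2\Big)^{1/2}\le2\sqrt{2\kappa H/B}.$$

The claim follows because $\kappa,H\ge1$ and $3+2\sqrt2\le6$. ∎

**Proposition 1 (Generalization Bound).** *Under (G), the short-memory tree satisfies*

$$
\mathbb E\,\mathrm{Err}\le7T\sqrt{\kappa H/B},\qquad\kappa=\exp\big(\rho^{2k}(4p+12\log B)\big), \tag{8}
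$$

*with tilted weights, and*

$$
\mathbb E\,\mathrm{Err}\le T\sqrt H\,\big(8B^{-1/2}+\rho^k\big) \tag{9}
$$

*with uniform weights. The term $\rho^k$ in (9) can be dropped if $k\ge T-1$.*

*Proof.* By Lemma 1, it suffices to bound the contribution of one stage $t<T$. If $t\le k$, then $\Delta=0$ on $V_t$. Otherwise, for $v\in V_t$ with $i_{t-k+1}=i$,

$$
F(\gamma(v))=\Gamma_v(\zeta^i_{t-k+1}),\qquad F(\gamma(v^\circ))=\Gamma_v(\zeta^1_{t-k+1}). \tag{10}
$$

Here $\Gamma_v$ is a composition of translations and $k$ copies of $F$. It is $\rho^k$-Lipschitz and does not depend on the samples of stage $t-k+1$.

*Tilted weights.* Condition on the samples up to stage $t$. They determine the law of $\tilde v_t$, the labels in $V_t$, and the vectors $\Delta(v)$. The children of $v$ have i.i.d. labels with law $P(\gamma(v^\circ),\cdot)$. At such a label, the likelihood ratio of $P(\gamma(v),\cdot)$ with respect to this law is

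$$\exp\big(\langle\Delta(v),\zeta^i_{t+1}\rangle-\|\Delta(v)\|^2/2\big).$$

It is proportional to (4), and its second moment is $\exp\|\Delta(v)\|^2$.

The bound $\mathbb P(\chi^2_p\ge p+2\sqrt{py}+2y)\le e^{-y}$ of [12, Lemma 1] implies $\mathbb P(\chi_p^2>2p+3y)\le e^{-y}$. Taking $y=2\log B$ and a union bound, we have $\max_i\|\zeta^i_{t-k+1}-\zeta^1_{t-k+1}\|^2\le4p+12\log B$ except with probability $1/B$. On this event, (10) gives $\exp\|\Delta(v)\|^2\le\kappa$ for all $v\in V_t$. By Lemma 2 and $r\le1$, stage $t$ contributes at most $6\sqrt{\kappa H/B}+1/B$. This proves (8).

*Uniform weights.* Now the law of $\tilde v_t$ does not depend on the samples, so we may fix $v$. Let $h_x(m)=\mathbb E\,Q_{t+1}(x,m+\tilde\zeta_{t+1})$. Lemma 2 with $\omega=1$ gives

$$
\mathbb E\,r(v)\le6\sqrt{H/B}+\mathbb E\sup_{x\in\mathcal S_t}\big|h_x(F(\gamma(v)))-h_x(F(\gamma(v^\circ)))\big|.
$$

The last term vanishes if $v=v^\circ$, which is always the case when $k\ge T-1$. Otherwise it measures the effect of resampling one old innovation, as in Wu's dependence measure [20].

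By Pinsker's inequality, $h_x$ is $\frac12$-Lipschitz, so $h_x\circ\Gamma_v$ is $\frac12\rho^k$-Lipschitz. A $\sigma$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $\sigma^2$, in any dimension [5, Theorem 5.5]. Conditionally on $\Gamma_v$, the two values of $h_x$ above are i.i.d. by (10). Their difference is therefore centered and sub-Gaussian with variance proxy $\rho^{2k}/2$. The net and the maximal inequality bound the last term by $\rho^k\sqrt H+2/B$, which proves (9). ∎

**Corollary 1.** *Let $B$ be the least positive integer with $B\ge(48T/\epsilon)^2d\log(6LB)$. Under (G), the short-memory tree is $\epsilon$-accurate, for one of the two weightings, when*

$$
k=\min\left\{T-1,\ \left\lceil\frac{\log B}{2\lambda}\right\rceil,\ \left\lceil\frac{\log(4p+12\log B)}{2\lambda}\right\rceil\right\}.
$$

*Moreover, the upper bounds in Theorem 1 hold.*

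*Proof.* We have $T\sqrt{H/B}\le\epsilon/48$. For the first two values of $k$, (9) gives $\mathbb E\,\mathrm{Err}\le9\epsilon/48$. For the third, $\kappa\le e$, and (8) gives $\mathbb E\,\mathrm{Err}\le7\sqrt e\,\epsilon/48\le\epsilon/4$. Lemma 1 gives accuracy. Since $\log B=2\ell+O(\log\ell)$, we obtain the upper bound in (6) and the bounds $O(\ell T)$ and $O(\ell^2)$ in (5).

For the last term of (5), take instead the least $B$ with $\sqrt B\ge(48T/\epsilon)^2d\log(6LB)$, and let $k=\lceil\log(24+8p/\ell)/(2\lambda)\rceil$. Then $\ell\le\log B=O(\ell)$ and $\kappa\le\sqrt B$. Hence (8) gives $\mathbb E\,\mathrm{Err}\le7\epsilon/48$. ∎

**Proposition 2.** *Under (D), there is an $\epsilon$-accurate renewal tree whose width satisfies the upper bound in (7).*

*Proof.* Let $k=\lceil(\log B)/(2\lambda)\rceil$, so that $B_s=1$ for $s\ge k$. The law of the path does not depend on the samples, and at each stage the age is at least $s$ with probability at most $\rho^s$. Apply Lemma 2 separately to the common and the private children of a node $v$ of age $s$. Since $B\rho^{2s}\le B_s\le B$, this gives $\mathbb E\,r(v)\le6\rho^{-s}\sqrt{H/B}$. Using $r\le1$ for ages $s\ge k$, we get

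$$
\mathbb E\,\mathrm{Err}\le T\big(6k\sqrt{H/B}+\rho^k\big)\le7Tk\sqrt{H/B}.
$$

This is at most $\epsilon/4$ for some $B$ with $\log B=2\ell+O(\log\ell)$.

Counting nodes by age bounds the width by $TB\prod_{s=0}^{T-3}B_s$. For $s<k=O(\ell)$, we have $\log B_s\le2(\ell-\lambda s)_++O(\log\ell)$, and the remaining factors equal $1$. Finally,

$$\log(TB)=2\big(\ell-\lambda(T-2)\big)_++O\big(\min\{T,\ell\}+\log\ell\big),$$

which supplies the term $s=T-2$ of (7). ∎

### 3.2 Lower Bounds

The argument has two steps. First, a tree whose transitions are inaccurate on average offers a spurious profit, and this corrupts the first-stage decision. Second, if the transitions are accurate, then each node carries information about many past steps, so there must be many nodes.

Spurious profits in scenario trees were pointed out by Klaassen [10]. We detect them with a randomly chosen problem, following the averaging method of Bakhvalov [1].

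Call $K$ an *admissible kernel* if it is the covariance of a centered Gaussian field on $\Xi$ with unit variance and continuous paths. The associated maximum mean discrepancy (see Gretton et al. [9]) at a node is

$$\mathsf D(v)=\Big(\iint K\,d\nu_v\,d\nu_v\Big)^{1/2}.$$

From now on, let $\eta=1200\sqrt\ell\,e^{-\ell}$.

**Proposition 3.** *Suppose that $\ell\ge1$, that $W^\star<\infty$, and that $Pg$ is continuous for every bounded continuous $g$. For every admissible $K$ and every $k\in[T-1]$, there is a deterministic tree of width at most $W^\star$ with the following property. The nodes $v_0,\dots,v_k$ that its random path visits at certain $k+1$ consecutive stages satisfy*

$$
\sum_{s=0}^{k-1}\widehat{\mathbb E}\,\mathsf D(v_s)\le k\eta. \tag{11}
$$

*Proof.* *Step 1: a linear test problem.* Let $g:\Xi\to[-1,1]$ be continuous. The decision is $x_t=(z_t,u_t,u_t^-)$, padded with zeros if $d>3$. The constraints are

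$$|u_t|\le z_t\le1,\qquad u_1^-=0,\qquad z_t=z_{t-1}\ \text{ and }\ u_t^-=u_{t-1}\quad(t\ge2).$$

The costs are

$$
c_1=2\epsilon z_1-\tfrac14u_1Pg(\xi_1),\qquad c_T=\tfrac12+\tfrac14u_T^-g(\xi_T),
$$

$$
c_t=\tfrac14u_t^-g(\xi_t)-\tfrac14u_tPg(\xi_t)\qquad(1<t<T).
$$

Thus the fee $2\epsilon z_1$ buys the right to place fair bets of size at most $z_1$. Backward induction gives $Q_t(x_{t-1},\xi)=\frac12+\frac14u_{t-1}g(\xi)$ for $t\ge2$. Hence (A1)–(A2) hold, and $c(x_1)=\frac12+2\epsilon z_1$.

On a tree, put $A=0$ on $V_T$ and $A(v)=|\nu_vg|+\sum_w\widehat P(v,w)A(w)$ elsewhere. The same induction gives

$$\widehat Q_t(x_{t-1},v)=\tfrac12+\tfrac14u_{t-1}g(\gamma(v))-\tfrac14z_{t-1}A(v).$$

After minimizing over $u_1$, the first-stage objective is $\frac12+z_1(2\epsilon-A_g/4)$, where $A_g=\sum_{t<T}\widehat{\mathbb E}|\nu_{\tilde v_t}g|$. If $A_g>8\epsilon$, every minimizer has $z_1=1$, and its true suboptimality is $2\epsilon$.

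*Step 2: a random test function.* Let $G$ be the field with covariance $K$, let $R=\sqrt{2\ell}$, and let $g$ be $G/R$ clipped to $[-1,1]$. Fix a tree with

$$S:=\sum_{t<T}\widehat{\mathbb E}\,\mathsf D(\tilde v_t)>600\,\epsilon\sqrt\ell.$$

Since $\nu_vG\sim\mathcal N(0,\mathsf D(v)^2)$, the event $|\nu_vG|<\mathsf D(v)/10$ has probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ the nodes where it occurs contribute at most $S/2$ to $S$. In that case $\sum_{t<T}\widehat{\mathbb E}|\nu_{\tilde v_t}G|\ge S/20$.

For every $\xi$, we have $\mathbb E|G(\xi)-Rg(\xi)|\le e^{-R^2/2}=\epsilon/T$. Hence $\sum_{t<T}\widehat{\mathbb E}|\nu_{\tilde v_t}(G-Rg)|$ has mean at most $2\epsilon$, and it exceeds $16\epsilon$ with probability at most $1/8$. So, with probability greater than $2/3$ over $G$,

$$RA_g\ge S/20-16\epsilon>14\epsilon\sqrt\ell>8R\epsilon.$$

*Step 3: averaging.* Suppose that every tree of width at most $W^\star$ has $S>600\epsilon\sqrt\ell$. Take an $\epsilon$-accurate random tree of that width, independent of $G$. By Fubini's theorem, there is a fixed $g$ for which $A_g>8\epsilon$ with probability at least $2/3$ over the tree. By Step 1, this contradicts accuracy.

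Some tree therefore has $S\le600\epsilon\sqrt\ell$. The stages $1,\dots,T-1$ contain $\lfloor(T-1)/k\rfloor\ge T/(2k)$ disjoint blocks of length $k$. The block that contributes least to $S$ satisfies (11). ∎

We now turn to the process (G) with $F(\xi)=\rho\xi$. The kernels $K_b(\xi,\xi')=\exp(-b\|\xi-\xi'\|^2/(2p))$ with $b>0$ are admissible, and so are their averages. The next lemma shows that a node with small discrepancy rarely moves far along any prescribed direction.

**Lemma 3.** *Let $j\ge2$ be even and let $K=(K_1+K_2+K_j)/3$. For a nonterminal node $v$, let $Z=(\gamma(w)-\rho\gamma(v))/\sqrt p$ with $w\sim\widehat P(v,\cdot)$. Then, for every unit vector $\theta$ and every $\tau>0$,*

$$
\widehat{\mathbb P}\big(\|Z\|^2\notin[\tfrac12,2]\big)\le18/p+140\,\mathsf D(v), \tag{12}
$$

$$
\widehat{\mathbb P}\big(|\langle\theta,Z\rangle|\ge\tau,\ \|Z\|^2\le2\big)\le(e/\tau)^j\big((j/p)^{j/2}+2\,\mathsf D(v)\big). \tag{13}
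$$

*Proof.* Under the true kernel, the normalized innovation is $Z^*\sim\mathcal N(0,I_p/p)$. The kernels $K_b$ are translation invariant, and

$$
e^{-b\|z-z'\|^2/2}=\sum_{m\ge0}\frac{b^m}{m!}\big\langle e^{-b\|z\|^2/2}z^{\otimes m},\ e^{-b\|z'\|^2/2}z'^{\otimes m}\big\rangle.
$$

This writes $3\mathsf D(v)^2$ as a sum of squares. Keeping one term and pairing it with the unit tensor $\theta^{\otimes m}$, we obtain, for $b\in\{1,2,j\}$,

$$
\Big|\widehat{\mathbb E}\big[e^{-b\|Z\|^2/2}\langle\theta,Z\rangle^m\big]-\mathbb E\big[e^{-b\|Z^*\|^2/2}\langle\theta,Z^*\rangle^m\big]\Big|\le\sqrt{3\,m!/b^m}\ \mathsf D(v). \tag{14}
$$

Let $\varphi(z)=(e^{-\|z\|^2/2}-e^{-1/2})^2$. We have $\mathbb E\varphi(Z^*)\le\frac14\mathbb E(\|Z^*\|^2-1)^2=1/(2p)$. Expanding the square and using (14) with $m=0$ and $b=1,2$ gives

$$\widehat{\mathbb E}\varphi(Z)\le1/(2p)+\sqrt3\,(1+2e^{-1/2})\,\mathsf D(v).$$

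Since $\varphi(z)\ge1/36$ when $\|z\|^2\notin[\frac12,2]$, Markov's inequality gives (12).

For (13), take $b=m=j$ in (14). The integrand is nonnegative, and it is at least $(\tau/e)^j$ on the event in question. Its expectation under $Z^*$ is at most $(j-1)!!\,p^{-j/2}\le(j/p)^{j/2}$. Since $j!\le j^j$, Markov's inequality gives (13). ∎

**Proposition 4.** *Let $F(\xi)=\rho\xi$, and suppose that $a:=\min\{\ell,\log(p/\ell)\}\ge4$. Let $j$ be the even integer in $[2\ell/a,\,2\ell/a+2)$. For a positive integer $k\le\min\{T-1,p/144\}$, put*

$$q_s=17k\eta\,(17k\rho^{-s})^j,\qquad0\le s<k.$$

*If $k^2q_{k-1}\le1/4$, then $W^\star\ge\frac12\prod_{s=0}^{k-1}q_s^{-1}$.*

*Proof.* Apply Proposition 3 with the kernel of Lemma 3. For $i\in[k]$, put $Z_i=(\gamma(v_i)-\rho\gamma(v_{i-1}))/\sqrt p$. Call a node *good* if $\mathsf D(v)\le8k\eta$, and let $\tau_s=\rho^s/(6k)$.

We have $2\ell\le aj\le4\ell$. Hence $j\le\ell$ and $(j/p)^{j/2}\le e^{-aj/2}\le\eta$. Since $6e\le17$, (13) shows that at a good node, for every unit vector $\theta$,

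$$
\widehat{\mathbb P}\big(|\langle\theta,Z\rangle|\ge\tau_s,\ \|Z\|^2\le2\big)\le q_s. \tag{15}
$$

*Step 1: typical innovations are nearly orthogonal.* Let $\mathcal E$ be the event that

- $v_0,\dots,v_{k-1}$ are good;
- $\frac12\le\|Z_i\|^2\le2$ for all $i$;
- $|\langle Z_i,Z_{i'}\rangle|\le\tau_{k-i}\|Z_i\|$ for all $i<i'$.

By (11), the first condition fails with probability at most $1/8$. By (11) and (12), the second fails with probability at most $18k/p+140k\eta$. For the third, condition on the path up to $v_{i'-1}$ and apply (15) with $\theta=Z_i/\|Z_i\|$. The probability that it fails while the first two hold is at most $k^2q_{k-1}/2$. Since $18k/p\le1/8$ and $140k\eta\le q_{k-1}/2$, we conclude that $\widehat{\mathbb P}(\mathcal E)\ge1/2$.

*Step 2: every innovation points toward the endpoint.* Define

$$
Y_i=\sum_{i'=i}^k\rho^{k-i'}Z_{i'}=\frac{\gamma(v_k)-\rho^{k-i+1}\gamma(v_{i-1})}{\sqrt p}.
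$$

On $\mathcal E$, we have $\|Y_i\|\le\sqrt2k$ and

$$
\langle Z_i,Y_i\rangle\ge\tfrac12\rho^{k-i}-\sqrt2k\,\tau_{k-i}=(3-\sqrt2)k\,\tau_{k-i}>\tau_{k-i}\|Y_i\|. \tag{16}
$$

*Step 3: counting endpoints.* Fix a node $w$ at the stage of $v_k$, and put $Y_i^w=(\gamma(w)-\rho^{k-i+1}\gamma(v_{i-1}))/\sqrt p$. This vector is a function of $v_{i-1}$ alone. Let $\mathcal F_i$ be the event that $v_{i-1}$ is good, $\|Z_i\|^2\le2$, and $\langle Z_i,Y_i^w\rangle>\tau_{k-i}\|Y_i^w\|$.

By (15), $\widehat{\mathbb P}(\mathcal F_i\mid v_0,\dots,v_{i-1})\le q_{k-i}$. By (16), $\mathcal E\cap\{v_k=w\}\subseteq\bigcap_i\mathcal F_i$. Hence $\widehat{\mathbb P}(\mathcal E,\,v_k=w)\le\prod_sq_s$. Summing over the at most $W^\star$ choices of $w$ completes the proof. ∎

*Proof of Theorem 1.* By Corollary 1, only the lower bounds remain. Let $a$ be as in Proposition 4, let $a_0$ be a large constant depending on $\rho$, and choose $\epsilon_0$ so that $\ell\ge a_0$.

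Suppose first that $a\ge a_0$, and take $k=\min\{T-1,\lceil a/(16\lambda)\rceil\}$. Then $\rho^{-(k-1)}\le e^{a/16}$. For large $a_0$, we also have $17k\le e^{a/16}$ and $k\le e^a/144\le p/144$. Using $a\le\ell$ and $aj\le4\ell$, we find

$$q_s\le e^{\ell/16}\,\eta\,e^{\ell/2}\le e^{-\ell/3}.$$

In particular, $k^2q_{k-1}\le1/4$. Proposition 4 gives $W^\star\ge\frac12e^{k\ell/3}$. This matches (5), because $\min\{\ell,\log(2+p/\ell)\}\le a+1$.

If $a<a_0$, then $\log(2+p/\ell)=O(1)$, and it suffices to prove $W^\star\ge e^\ell$. The Gaussian density is at most $(2\pi)^{-p/2}$, so $\int K_b(\xi,\cdot)\,dP(\xi',\cdot)\le(p/b)^{p/2}$ for all $\xi,\xi'$. With $K=K_b$ and $b$ large enough, every nonterminal node of a tree of width at most $W^\star$ thus satisfies

$$\mathsf D(v)^2\ge\sum_w\widehat P(v,w)^2-2(p/b)^{p/2}\ge\frac1{4W^\star}.$$

Proposition 3 with $k=1$ yields $W^\star\ge1/(4\eta^2)\ge e^\ell$.

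In the regime of (6), we have $a\sim\log p$ and $j\sim2\ell/\log p$. Fix $\alpha\in(0,1)$ and take $k=\lfloor(1-\alpha)(\log p)/(2\lambda)\rfloor$. Then $j\log(17k)=o(\ell)$, so uniformly in $s<k$,

$$\log(1/q_s)=\ell\Big(1-\frac{2\lambda s}{\log p}\Big)+o(\ell)\ge\alpha\ell-o(\ell).$$

Proposition 4 applies for large $\ell$, and it gives $\log W^\star\ge(1-\alpha^2-o(1))\,\ell\,(\log p)/(4\lambda)$. Letting $\alpha\to0$ proves (6). ∎

*Proof of Theorem 2.* By Proposition 2, only the lower bound remains. Let $k$ be the largest integer in $[T-1]$ with

$$48k^2\eta\le\rho^k. \tag{17}$$

It exists when $\epsilon_0$ is small, and $k\le\ell/\lambda$. Let $m$ be the least power of two with $m\ge\eta^{-2}$, and set $p=k\log_2m=O(\ell^2)$.

*The process.* The set $\Xi=([0,1]\cup[2,3])^p$ consists of $m^k$ unit cubes, which we index by the words $\sigma\in[m]^k$. From a point in cube $\sigma$, the next word is, with probability $\rho$, the word $(\sigma_2,\dots,\sigma_k,i)$ with $i$ uniform in $[m]$. Otherwise it is uniform in $[m]^k$. The next state is uniform in the corresponding cube.

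Condition (D) holds, and the transition density lies between $(1-\rho)2^{-p}$ and $1$. The transition law is constant on each cube, and distinct cubes are at distance at least $1$. It is therefore $1$-Lipschitz in total variation.

Apply Proposition 3 with the admissible kernel

$$
K=\tfrac12\,\mathbb I(\sigma=\sigma')+\tfrac12\,\mathbb I\big((\sigma_1,\dots,\sigma_{k-1})=(\sigma'_1,\dots,\sigma'_{k-1})\big).
$$

For $0\le s<k$, set $\delta_s=4k\eta\rho^{-s}$ and $q_s=32k\delta_s^2/\rho$. Call $v_s$ *good* if $\mathsf D(v_s)\le\delta_s$. Call the step from $v_s$ to $v_{s+1}$ a *shift* if the first $k-1$ letters of the new word are the last $k-1$ letters of the old word. Call it *light* if the new word has conditional probability at most $q_s$ given $v_s$.

*One step.* Suppose that $v_s$ is good. By the second part of $K$ and (17), a shift has probability at least $\rho-\sqrt2\delta_s\ge\rho-\rho/(8k)$. By the first part of $K$, the probability vector of the new word has Euclidean norm at most $m^{-1/2}+\sqrt2\delta_s\le2\delta_s$. The steps that are not light therefore have total probability at most $4\delta_s^2/q_s=\rho/(8k)$. So a light shift has probability at least $\rho(1-\frac1{4k})$.

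*The whole block.* Let $\mathcal E_s$ be the event that the first $s$ steps are light shifts out of good nodes, and put $y_s=\rho^{-s}\widehat{\mathbb P}(\mathcal E_s)$. The node $v_s$ fails to be good with probability at most $\widehat{\mathbb E}\,\mathsf D(v_s)/\delta_s$. Hence

$$
y_{s+1}\ge\Big(1-\frac1{4k}\Big)y_s-\frac{\widehat{\mathbb E}\,\mathsf D(v_s)}{4k\eta}.
$$

Since $y_0=1$, (11) gives $y_k\ge\frac34-\frac14=\frac12$.

Along $k$ shifts, the words of $v_0$ and $v_k$ determine all the intermediate words. Conditioning on $v_0$ and using lightness, we see that $\mathcal E_k$ occurs with any prescribed final word with probability at most $\prod_sq_s$. There are at most $W^\star$ final words, so

$$W^\star\ge\tfrac12\rho^k\prod_{s<k}q_s^{-1}.$$

Now $\log(1/q_s)=2(\ell-\lambda s)-O(\log\ell)$ and $k=O(\min\{T,\ell\})$. This proves (7) if $k=T-1$. Otherwise, the maximality of $k$ gives $\lambda k\ge\ell-O(\log\ell)$. In that case $T=\Omega(\ell)$, and the omitted terms of the sum in (7) total $O(\log^2\ell)$, which the error term absorbs. ∎

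**Remark 2.** The processes and test problems in Theorem 2 meet the density and Lipschitz assumptions of [14]. Under those assumptions, knowledge of the law does remove $p$ from the exponent, provided that $\rho$ stays bounded away from $1$. What replaces it is $\log(T/\epsilon)/\lambda$, and no generator can do better in the worst case. For fixed $T$, (7) gives $W^\star_{\rm D}=\epsilon^{-2(T-1)+o(1)}$, so recombination cannot improve on the exponent of SAA in that regime.

**Remark 3.** The upper bounds control $\mathbb E\,\mathrm{Err}$, so confidence $1-\delta$ follows by replacing $\epsilon$ with $2\delta\epsilon$. They assume a known law and concern the first-stage decision. Unlike MRST, our trees do not come with a policy at unseen states. The lower bounds also apply to trees built from data, since these are random trees in the sense of Definition 2. They do not apply to trees tailored to the costs, such as those of Bruneel, Schuurmans and Patrinos [8], or to methods with signed weights, such as the multilevel scheme of Beck et al. [3].

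## 4 Conclusion

We determined the optimal width of problem-independent recombining scenario trees for two classes of Markov processes that forget their past geometrically. In high dimension and over long horizons, the answer is quasi-polynomial in both cases. A node has to remember logarithmically many past innovations, and each of them multiplies the width by a power of $T/\epsilon$.

Two questions remain open. One is to close the factor of four between the exponents in (6). The other is to describe the optimal width uniformly as $\rho\to1$, which includes random walks and finely discretized diffusions.
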